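\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\normtwo}[1]{\lVert#1\rVert_2}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\blkdiag}{\mathrm{blkdiag}}
\newcommand{\Sig}{\boldsymbol\Sigma}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Distributed Sketching for Sparse Linear Regression Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns $\ell_1$-regularized least squares when the rows of the data are held by several nodes and each node compresses its rows with its own Gaussian matrix. Shashank S, Chakraborty and Kar proved that this block-diagonal sketch gives a relative-error solution, with local sketch sizes set by the local norms of the data, and that a second sketch at a central node preserves the guarantee. Their proof uses generic chaining for chaos processes and the majorizing measure theorem. We give a short proof of both results that imports only the Gaussian interpolation formula and the Golden--Thompson inequality. Its main step replaces each row of the sketched data by one scalar Gaussian weight, at the cost of a single linear term shared by all the rows. The proof also removes an iterated logarithm from the sketch sizes and shows that the nodes can choose these sizes without communicating.
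\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{G}{iven} $\mathbf A\in\mathbb R^{n\times d}$, $\mathbf b\in\mathbb R^n$ and $\lambda\in(0,1)$, the LASSO~\cite{tibshirani} asks for a minimizer of
\[
F(\mathbf x):=\normtwo{\mathbf A\mathbf x-\mathbf b}^2+\lambda\|\mathbf x\|_1 .
\]
Call the minimum $\OPT$. A sketch $\mathbf S\in\mathbb R^{m\times n}$ replaces the data by $\mathbf S\mathbf A$ and $\mathbf S\mathbf b$, and one computes instead a minimizer $\widetilde{\mathbf x}$ of
\[
\widetilde F(\mathbf x):=\normtwo{\mathbf S(\mathbf A\mathbf x-\mathbf b)}^2+\lambda\|\mathbf x\|_1 .
\]
The sketch should have few rows and should give $F(\widetilde{\mathbf x})\le(1+\varepsilon)\OPT$ except with probability $\delta$. The data is normalized so that $\normtwo{\mathbf A}$ and $\normtwo{\mathbf b}$ are at most $1$.

When the rows are stored at $L$ nodes that compress separately, $\mathbf S$ is block-diagonal, and the nodes transmit $m(d+1)$ numbers. Shashank S, Chakraborty and Kar~\cite{sck} proved the relative-error guarantee for such sketches with Gaussian blocks. The rows of $\mathbf S[\mathbf A,\mathbf b]$ are then independent Gaussian vectors, but their covariances vary from node to node. We show that a common upper bound on these covariances is enough for a direct Gaussian comparison.

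\subsection{Existing Work and Research Question}

Three groups of results bear directly on our argument.

\emph{Centralized sketch.} The work~\cite[Thm.~12]{mai} obtains the guarantee for a dense Gaussian sketch with $O(\log(d/\delta)/(\varepsilon^2\lambda^2))$ rows. The relevant property of a sketch is that it preserves norms, up to an additive error, on a convex hull. This property, called convex hull distortion, was proved for dense sub-Gaussian matrices in~\cite{nn} by generic chaining.

\emph{Block-diagonal sketch.} The only proof known to us is that of~\cite{sck}. It obtains convex hull distortion from a chaining bound for chaos processes~\cite{kmr,dirksen}, applied on dyadic shells, together with the majorizing measure theorem~\cite{talagrand}. A second condition, on $\normtwo{\mathbf S\mathbf b}$, comes from~\cite{srinivasa}. A four-term error decomposition turns the two conditions into the LASSO guarantee. The two-stage sketch needs in addition~\cite{nn} and the Johnson--Lindenstrauss lemma.

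\emph{Gaussian comparison.} For identically distributed Gaussian rows, the inequalities of Slepian and Gordon~\cite{slepian,gordon85,gordon88} can take the place of chaining. The work~\cite{akhtiamov} extends Gordon's comparison to $L$ blocks with different covariances. It uses one auxiliary Gaussian vector for the columns of each block and loses a factor $2^L$ in probability. Here that factor would add a term of order $L$ to $\log(d/\delta)$ and cancel the saving in communication.

This leads to the following question.
\begin{quote}
\emph{(Q) Is there a Gaussian comparison, with no loss in $L$, that proves the guarantees of~\cite{sck} without chaining?}
\end{quote}

\subsection{Contributions}

We answer (Q) in the affirmative.
\begin{enumerate}
\item \emph{One deviation inequality.} We prove convex hull distortion for every Gaussian matrix with independent centered rows, in terms of a common bound on the row covariances (Proposition~\ref{prop:dev}). The comparison behind it uses one shared linear term and loses a factor $2$. Both conditions of~\cite{sck}, at both stages, are instances of this inequality.

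\item \emph{One sufficient condition.} Convex hull distortion alone implies the LASSO guarantee (Theorem~\ref{thm:det}). The error in $\normtwo{\mathbf S\mathbf b}^2$ shifts $\widetilde F$ by a constant, so it has no effect on $\widetilde{\mathbf x}$.

\item \emph{Block-diagonal and two-stage sketches.} We recover~\cite[Thms.~5 and~7]{sck}, including both conditions, without the term $\log\log(2/(\varepsilon\lambda))$ in the sketch sizes (Theorems~\ref{thm:main} and~\ref{thm:two}). The total size stated in~\cite[Thm.~5]{sck} omits an additive $L$ due to rounding. We show that this term is necessary for that sketch, and that randomized rounding removes it in expectation.
\end{enumerate}

\subsection{Related Work}

Our proof borrows devices from two further lines of work.

\emph{Comparison arguments.} Proving Slepian--Gordon inequalities by interpolation is classical~\cite{kahane}. Equalizing variances with an extra scalar Gaussian, and then conditioning on its sign, is standard for the Gaussian min-max theorem~\cite{gordon88,toh}. Replacing a row by a scalar Gaussian times the norm defined by its covariance appears in van Handel's bound on the spectral norm of matrices with independent entries~\cite[Sec.~4]{vanhandel}. Our addition is the observation~\eqref{eq:kappa}, which lets one Gaussian vector compensate for all the rows. Our use of the Golden--Thompson inequality is the method of Ahlswede and Winter~\cite{aw}, with a compensated exponent as in~\cite{oliveira}.

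\emph{Analysis of the LASSO.} For identically distributed Gaussian rows, Gordon's inequality gives norm bounds with an additive $\ell_1$ error in~\cite{rwy}. Localizing a convex problem along the segment between two minimizers is also a known device; see, for example,~\cite{vdg}.

\subsection{Organization}

Section~\ref{sec:setup} gives the setting, the two imported facts and the main results, and compares the statements with those of~\cite{sck}. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} contains closing remarks.

\subsection{Notation}

Vectors and matrices are in bold. The symbol $\normtwo{\cdot}$ is the Euclidean norm for vectors and the spectral norm for matrices. For symmetric matrices, $\mathbf P\preceq\mathbf Q$ means that $\mathbf Q-\mathbf P$ is positive semidefinite. We write $\mathrm{conv}$ for convex hull, $\blkdiag$ for a block-diagonal matrix, and $\log$ for the natural logarithm.

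\section{Problem Setup and Main Results}
\label{sec:setup}

This section fixes the model, which is that of~\cite{sck}, and states what we prove about it.

\subsection{Problem Setup and Key Assumptions}

\textbf{Problem Setup.} Put $\mathbf B:=[\mathbf A,\mathbf b]$, with columns $\mathbf a_1,\dots,\mathbf a_d,\mathbf b$. Let $\mathbf x^*$ and $\widetilde{\mathbf x}$ be arbitrary minimizers of $F$ and $\widetilde F$. The rows of $\mathbf B$ are split into nonzero blocks $\mathbf B_\ell=[\mathbf A_\ell,\mathbf b_\ell]\in\mathbb R^{n_\ell\times(d+1)}$, $\ell=1,\dots,L$. Define
\[
\eta_\ell:=\tfrac14\normtwo{\mathbf B_\ell}^2,\qquad
\beta_\ell:=\frac{\normtwo{\mathbf b_\ell}^2}{\normtwo{\mathbf b}^2},\qquad
\eta_\Sigma:=\sum_{\ell=1}^L\eta_\ell,
\]
with $\beta_\ell:=0$ if $\mathbf b=\mathbf 0$. The \emph{block-diagonal Gaussian sketch} with sizes $m_1',\dots,m_L'\ge1$ is $\blkdiag(\mathbf S_1,\dots,\mathbf S_L)$, where the $\mathbf S_\ell\in\mathbb R^{m_\ell'\times n_\ell}$ are independent and have i.i.d.\ $\mathcal N(0,1/m_\ell')$ entries. Its total size is $m=\sum_\ell m_\ell'$.

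\textbf{Key Assumptions.} Throughout, $\normtwo{\mathbf A}\le1$, $\normtwo{\mathbf b}\le1$ and $\lambda,\varepsilon,\delta\in(0,1)$. In particular, the columns of $\mathbf B$ lie in the unit ball, and $\OPT\le F(\mathbf 0)\le1$.

\subsection{Existing Results}

We import two textbook facts. The first follows from Gaussian integration by parts.

\begin{lemma}[{Gaussian interpolation~\cite[Sec.~7.2]{vershynin}}]
\label{lem:interp}
Let $\mathbf u$ and $\mathbf w$ be independent centered Gaussian vectors in $\mathbb R^N$, and let $\Phi:\mathbb R^N\to\mathbb R$ be smooth and bounded, with bounded first and second derivatives. Then
\[
\mathbb E\Phi(\mathbf u)-\mathbb E\Phi(\mathbf w)=\frac12\int_0^1\sum_{i,j}\big(\mathbb Eu_iu_j-\mathbb Ew_iw_j\big)\,\mathbb E\,\partial_i\partial_j\Phi\big(\sqrt s\,\mathbf u+\sqrt{1-s}\,\mathbf w\big)\,ds .
\]
\end{lemma}

\begin{lemma}[{Golden--Thompson inequality~\cite[Sec.~IX.3]{bhatia}}]
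\label{lem:gt}
Real symmetric matrices $\mathbf P,\mathbf Q$ of the same size satisfy $\tr e^{\mathbf P+\mathbf Q}\le\tr(e^{\mathbf P}e^{\mathbf Q})$.
\end{lemma}

\subsection{Main Results}

\subsubsection{Sufficient Condition}
Let $T:=\mathrm{conv}\{\pm\mathbf a_1,\dots,\pm\mathbf a_d,\pm\mathbf b\}=\{\mathbf B\mathbf y\mid\|\mathbf y\|_1\le1\}$. The two conditions of~\cite{sck} on a matrix $\mathbf S$ are the following.

\smallskip
\noindent\textbf{C1$(\varepsilon,\lambda)$.} $\big|\normtwo{\mathbf S\mathbf z}-\normtwo{\mathbf z}\big|\le\varepsilon\lambda$ for all $\mathbf z\in T$.

\noindent\textbf{C2$(\lambda)$.} $\big|\normtwo{\mathbf S\mathbf b}^2-\normtwo{\mathbf b}^2\big|\le\frac\lambda3\normtwo{\mathbf b}^2$.
\smallskip

The LASSO guarantee needs only the first.

\begin{theorem}
\label{thm:det}
If $\mathbf S$ satisfies C1$(\varepsilon/60,\lambda)$, then $F(\widetilde{\mathbf x})\le(1+\varepsilon)\OPT$.
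\end{theorem}

Section~\ref{sec:det} contains the proof.

\subsubsection{Block-Diagonal Sketch}
With the absolute constant $C:=7\cdot512\cdot120^2$, which we have not optimized, set
\begin{equation}
m_1:=\frac{C}{\varepsilon^2\lambda^2}\log\frac{2d}{\delta},\qquad
m_2:=\frac{C}{\lambda^2}\log\frac2\delta,\qquad
\mu_\ell:=\max\{m_1\eta_\ell,\ m_2\beta_\ell\}. \label{eq:sizes}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\mathbf S$ be the block-diagonal Gaussian sketch with sizes $m_1',\dots,m_L'$.
\begin{enumerate}
\item[(i)] If $m_\ell'\ge m_1\eta_\ell$ for all $\ell$, then, with probability at least $1-\delta/4$, C1$(\varepsilon,\lambda)$ holds and $F(\widetilde{\mathbf x})\le(1+\varepsilon)\OPT$.
\item[(ii)] If $m_\ell'\ge m_2\beta_\ell$ for all $\ell$, then C2$(\lambda)$ holds with probability at least $1-\delta/4$.
\end{enumerate}
Hence, if $m_\ell'\ge\mu_\ell$ for all $\ell$, the three conclusions hold together with probability at least $1-\delta$. The choice $m_\ell'=\lceil\mu_\ell\rceil$ has total size $m\le m_1\eta_\Sigma+m_2+L$.
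\end{theorem}

Section~\ref{sec:main} contains the proof.

\subsubsection{Two-Stage Sketch}
The central node may compress the rows it receives once more.

\begin{theorem}
\label{thm:two}
Let $\widehat{\mathbf S}$ be a block-diagonal Gaussian sketch with $m_\ell'\ge\mu_\ell$ for all $\ell$. Let $\widetilde{\mathbf S}\in\mathbb R^{\widetilde m\times m}$ be independent of $\widehat{\mathbf S}$, with i.i.d.\ $\mathcal N(0,1/\widetilde m)$ entries and $\widetilde m\ge m_1$. With probability at least $1-\delta$, the sketch $\mathbf S:=\widetilde{\mathbf S}\widehat{\mathbf S}$ satisfies C1$(\varepsilon,\lambda)$ and C2$(\lambda)$, and $F(\widetilde{\mathbf x})\le(1+\varepsilon)\OPT$.
\end{theorem}

Section~\ref{sec:two} contains the proof.

\subsubsection{Communication Cost}
In both theorems the nodes send $m(d+1)$ entries of sketched data. The heterogeneity measure of~\cite{sck} is $\nu:=\sum_\ell\normtwo{\mathbf B_\ell}^2/\normtwo{\mathbf B}^2\ge1$. Since $\normtwo{\mathbf B}^2\le2$, we have $\eta_\Sigma\le\nu/2$, and the sizes $\lceil\mu_\ell\rceil$ give
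\[
m\le L+O\Big(\frac{\nu}{\varepsilon^2\lambda^2}\log\frac{2d}{\delta}\Big).
\]
By Theorem~\ref{thm:main}(i), the sizes $\lceil m_1\eta_\ell\rceil$ already give the LASSO guarantee. They depend only on local data, so the preliminary exchange of $\normtwo{\mathbf b}^2$ in~\cite{sck} can be skipped.

\subsection{Discussion of the Main Results}
\label{sec:discussion}

The hypothesis of~\cite[Thm.~5]{sck} is $m_\ell'\ge\mu_\ell$ with $m_1$ and $m_2$ replaced by
\[
\frac{c_3}{\varepsilon^2\lambda^2}\max\Big\{2c_2^2\log(2d+2),\ \log\frac2\delta,\ \log\log\frac2{\varepsilon\lambda}\Big\}
\qquad\text{and}\qquad\frac{9c_4}{\lambda^2}\log\frac4\delta,
\]
for suitable absolute constants. These are at least $m_1$ and $m_2$ when $c_2\ge1$, $c_3\ge2C$ and $c_4\ge C$. In~\cite[Thm.~7]{sck} the first-stage sizes are larger still, and the second stage has at least $c_5\varepsilon^{-2}\lambda^{-2}\log\big(4(2d+2)\delta^{-1}\log(2/(\varepsilon\lambda))\big)$ rows, which exceeds $m_1$ when $c_5\ge C$. Theorems~\ref{thm:main} and~\ref{thm:two} therefore imply the guarantees of both results.

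The total size in~\cite[Thm.~5]{sck} is written as $O(m_1\eta_\Sigma+m_2)$, and this needs the correction $+L$. To see it, take $d=1$, $\mathbf A=\mathbf b=L^{-1/2}(1,\dots,1)^\top\in\mathbb R^L$, and one row per node. Then $\eta_\Sigma=1/2$ for every $L$, whereas $m\ge L$. Section~\ref{sec:round} shows that randomized rounding attains the uncorrected order in expectation.

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof Outline}

The argument has three steps.
\begin{enumerate}
\item Section~\ref{sec:inter} proves the deviation inequality. Lemma~\ref{lem:compare} replaces the Gaussian rows by scalar weights, and Lemma~\ref{lem:weights} shows that these weights change every norm only slightly.
\item Section~\ref{sec:det} deduces the LASSO guarantee from C1.
\item Sections~\ref{sec:main} and~\ref{sec:two} apply the deviation inequality to each stage.
\end{enumerate}
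Section~\ref{sec:round} is a supplement on which none of the theorems depends.

\subsection{Intermediate Results}
\label{sec:inter}

Let $\sigma>0$, and let $\mathbf X\in\mathbb R^{m\times k}$ have independent rows $\mathbf h_i\sim\mathcal N(\mathbf 0,\Sig_i)$ with $\Sig_i\preceq\sigma^2\mathbf I$, $i=1,\dots,m$. Put
\[
\Sig:=\sum_{i=1}^m\Sig_i,\qquad\rho(\mathbf y):=(\mathbf y^\top\Sig\mathbf y)^{1/2}=\big(\mathbb E\normtwo{\mathbf X\mathbf y}^2\big)^{1/2}.
\]
Let $K:=\mathrm{conv}\{\pm\mathbf v_1,\dots,\pm\mathbf v_p\}\subset\mathbb R^k$, where $p\ge k$ and $\normtwo{\mathbf v_j}\le1$ for all $j$.

\begin{proposition}
\label{prop:dev}
For every $t>0$,
\begin{equation}
\mathbb P\Big(\sup_{\mathbf y\in K}\big|\normtwo{\mathbf X\mathbf y}-\rho(\mathbf y)\big|>t\Big)\le8p^2\exp\Big(-\frac{t^2}{128\sigma^2}\Big). \label{eq:dev}
\end{equation}
\end{proposition}

For the proof, set $\Sig_0:=\sigma^2\mathbf I$, and take $\mathbf h_0\sim\mathcal N(\mathbf 0,\Sig_0)$ and $g_0,\dots,g_m\sim\mathcal N(0,1)$, independent of each other and of $\mathbf X$. Define
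\[
\mathbf M:=\sum_{i=1}^mg_i^2\Sig_i,\qquad\widehat\rho(\mathbf y):=(\mathbf y^\top\mathbf M\mathbf y)^{1/2}.
\]

\begin{lemma}
\label{lem:compare}
For every $t>0$,
\[
\mathbb P\Big(\sup_{\mathbf y\in K}\big|\normtwo{\mathbf X\mathbf y}-\rho(\mathbf y)\big|>t\Big)
\le2\,\mathbb P\Big(\sup_{\mathbf y\in K}\big\{|\widehat\rho(\mathbf y)-\rho(\mathbf y)|+\langle\mathbf h_0,\mathbf y\rangle\big\}>t\Big).
\]
\end{lemma}

\begin{proof}
By continuity in $\mathbf y$, it suffices to prove this for each finite subset $K_0$ of $K$. For $0\le i\le m$, let $s_i(\mathbf y):=(\mathbf y^\top\Sig_i\mathbf y)^{1/2}$ and
\[
\kappa_i(\mathbf y,\mathbf z):=s_i(\mathbf y)s_i(\mathbf z)-\mathbf y^\top\Sig_i\mathbf z=\tfrac12\inf_{\alpha>0}s_i(\alpha\mathbf y-\mathbf z/\alpha)^2 .
\]
Since $s_i\le s_0$, the last expression shows that
\begin{equation}
0\le\kappa_i(\mathbf y,\mathbf z)\le\kappa_0(\mathbf y,\mathbf z). \label{eq:kappa}
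\end{equation}
Consider the two independent Gaussian families in $\mathbb R^{m+1}$, indexed by $\mathbf y\in K_0$,
\begin{align*}
\mathbf u_{\mathbf y}&:=\big(g_0s_0(\mathbf y),\ \langle\mathbf h_1,\mathbf y\rangle,\dots,\langle\mathbf h_m,\mathbf y\rangle\big),\\
\mathbf w_{\mathbf y}&:=\big(\langle\mathbf h_0,\mathbf y\rangle,\ g_1s_1(\mathbf y),\dots,g_ms_m(\mathbf y)\big).
\end{align*}
With $\kappa_i=\kappa_i(\mathbf y,\mathbf z)$, their covariances differ by
\[
\mathbb E\,\mathbf u_{\mathbf y}\mathbf u_{\mathbf z}^\top-\mathbb E\,\mathbf w_{\mathbf y}\mathbf w_{\mathbf z}^\top=\mathrm{diag}(\kappa_0,-\kappa_1,\dots,-\kappa_m),
\]
which vanishes when $\mathbf y=\mathbf z$. Let $f_{\mathbf y}(x_0,\dots,x_m):=x_0+\big|\normtwo{(x_1,\dots,x_m)}-\rho(\mathbf y)\big|$. We claim that
\begin{equation}
\mathbb P\Big(\max_{\mathbf y\in K_0}f_{\mathbf y}(\mathbf u_{\mathbf y})>t\Big)\le\mathbb P\Big(\max_{\mathbf y\in K_0}f_{\mathbf y}(\mathbf w_{\mathbf y})>t\Big). \label{eq:slepian}
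\end{equation}

Convolve each $f_{\mathbf y}$ with a smooth, compactly supported probability density, keeping the same name. The result has bounded second derivatives, $\partial_0f_{\mathbf y}=1$ and $\sum_{i\ge1}(\partial_if_{\mathbf y})^2\le1$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,t]$ and to $0$ on $[t',\infty)$, where $t'>t$. Apply Lemma~\ref{lem:interp} to $\Phi\big((\mathbf x_{\mathbf y})_{\mathbf y\in K_0}\big):=\prod_{\mathbf y}\phi(f_{\mathbf y}(\mathbf x_{\mathbf y}))$. The pairs with $\mathbf y=\mathbf z$ contribute nothing to the integrand. A pair with $\mathbf y\ne\mathbf z$ contributes the expectation of
\[
\Big(\kappa_0-\sum_{i=1}^m\kappa_i\,\partial_if_{\mathbf y}\,\partial_if_{\mathbf z}\Big)\,\phi'(f_{\mathbf y})\,\phi'(f_{\mathbf z})\prod_{\mathbf v\in K_0\setminus\{\mathbf y,\mathbf z\}}\phi(f_{\mathbf v}).
\]
The first factor is nonnegative by~\eqref{eq:kappa} and the Cauchy--Schwarz inequality. The rest is nonnegative because $\phi'\le0\le\phi$. Hence $\mathbb E\Phi(\mathbf u)\ge\mathbb E\Phi(\mathbf w)$. Shrinking the support of the density to the origin, and then letting $t'\downarrow t$, gives~\eqref{eq:slepian} by bounded convergence.

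Now $f_{\mathbf y}(\mathbf w_{\mathbf y})=|\widehat\rho(\mathbf y)-\rho(\mathbf y)|+\langle\mathbf h_0,\mathbf y\rangle$. Also $f_{\mathbf y}(\mathbf u_{\mathbf y})\ge\big|\normtwo{\mathbf X\mathbf y}-\rho(\mathbf y)\big|$ for all $\mathbf y$ on the event $\{g_0\ge0\}$, which has probability $1/2$ and is independent of $\mathbf X$. Thus~\eqref{eq:slepian} proves the lemma.
\end{proof}

Unlike $\normtwo{\mathbf X\mathbf y}$, the quantity $\widehat\rho(\mathbf y)$ is close to $\rho(\mathbf y)$ on the whole Euclidean ball, at a cost only logarithmic in $k$.

\begin{lemma}
\label{lem:weights}
For every $\tau>0$, with probability at least $1-2k^2e^{-\tau^2/(2\sigma^2)}$,
\[
|\widehat\rho(\mathbf y)-\rho(\mathbf y)|\le7\tau\normtwo{\mathbf y}\qquad\text{for all }\mathbf y\in\mathbb R^k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\mathbf E:=\mathbf M-\Sig$. For $|z|\le1/8$, the binomial series gives
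\begin{equation}
\mathbb Ee^{zg_i^2}=(1-2z)^{-1/2}\le1+z+\frac{3z^2/2}{1-2|z|}\le1+z+2z^2\le e^{z+2z^2}. \label{eq:mgf}
\end{equation}
Fix $|\theta|\le1/4$, and let $\mathbf Y_i:=(\theta g_i^2-\theta-\theta^2)\Sig_i/(2\sigma^2)$ for $1\le i\le m$. Each eigenvalue $x$ of $\Sig_i/(2\sigma^2)$ lies in $[0,1/2]$, so $2(\theta x)^2\le\theta^2x$, and~\eqref{eq:mgf} with $z=\theta x$ gives $\mathbb Ee^{\mathbf Y_i}\preceq\mathbf I$. By Lemma~\ref{lem:gt} and independence,
\[
\mathbb E\tr e^{\mathbf Y_1+\dots+\mathbf Y_m}\le\mathbb E\tr\big(e^{\mathbf Y_1+\dots+\mathbf Y_{m-1}}\,\mathbb Ee^{\mathbf Y_m}\big)\le\mathbb E\tr e^{\mathbf Y_1+\dots+\mathbf Y_{m-1}}\le\dots\le k .
\]
Markov's inequality shows that, except with probability $ke^{-\tau^2/(2\sigma^2)}$,
\begin{equation}
\theta\mathbf E-\theta^2\Sig=2\sigma^2\sum_{i=1}^m\mathbf Y_i\preceq\tau^2\mathbf I. \label{eq:chernoff}
\end{equation}

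\emph{Step 2.} Let $\mathbf R:=(\Sig+16\tau^2\mathbf I)^{1/2}$. With the probability stated in the lemma, \eqref{eq:chernoff} holds for all the values $\theta=\pm\tau/r$, where $r\ge4\tau$ runs over the eigenvalues of $\mathbf R$. Assume this from now on. For each such $r$ we have $\pm\mathbf E\preceq\tau\mathbf P_r$, where $\mathbf P_r:=\mathbf R^2/r+r\mathbf I$. Equivalently $\normtwo{\mathbf P_r^{-1/2}\mathbf E\mathbf P_r^{-1/2}}\le\tau$, that is, for all $\mathbf u,\mathbf v\in\mathbb R^k$,
\begin{equation}
|\mathbf u^\top\mathbf E\mathbf v|\le\tau\sqrt{N_r(\mathbf u)N_r(\mathbf v)},\qquad N_r(\mathbf u):=\normtwo{\mathbf R\mathbf u}^2/r+r\normtwo{\mathbf u}^2 . \label{eq:bilinear}
\end{equation}

\emph{Step 3.} By homogeneity, let $\normtwo{\mathbf y}=1$, and put $c:=\normtwo{\mathbf R\mathbf y}$. We would like to take $r=c$ in~\eqref{eq:bilinear}, and we use instead the two neighboring eigenvalues of $\mathbf R$: the largest $r_-\le c$ and the smallest $r_+\ge c$. Let $\mathbf y_-$ be the projection of $\mathbf y$ onto the eigenspaces with eigenvalue at most $c$, and let $\mathbf y_+:=\mathbf y-\mathbf y_-$. Then $\normtwo{\mathbf R\mathbf y_-}\le r_-$ and $r_+\normtwo{\mathbf y_+}\le\normtwo{\mathbf R\mathbf y_+}\le c$, so
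\[
N_{r_-}(\mathbf y_-)\le2c,\qquad N_{r_+}(\mathbf y_+)\le\frac{2c^2}{r_+},\qquad N_{r_+}(2\mathbf y_-+\mathbf y_+)\le4N_{r_+}(\mathbf y)\le8r_+ .
\]
By~\eqref{eq:bilinear},
\[
|\widehat\rho(\mathbf y)^2-\rho(\mathbf y)^2|=\big|\mathbf y_-^\top\mathbf E\mathbf y_-+\mathbf y_+^\top\mathbf E(2\mathbf y_-+\mathbf y_+)\big|\le2\tau c+4\tau c=6\tau c .
\]
Let $s:=\widehat\rho(\mathbf y)+\rho(\mathbf y)$. If $s\le7\tau$, the claim is immediate. Otherwise $c^2=\rho(\mathbf y)^2+16\tau^2\le\frac{65}{49}s^2$, and $|\widehat\rho(\mathbf y)-\rho(\mathbf y)|\le6\tau c/s<7\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Take $\tau=t/8$. By the Gaussian tail bound, $\sup_{\mathbf y\in K}\langle\mathbf h_0,\mathbf y\rangle=\max_j|\langle\mathbf h_0,\mathbf v_j\rangle|$ exceeds $\tau$ with probability at most $2pe^{-\tau^2/(2\sigma^2)}$. Since $K$ lies in the unit ball, Lemmas~\ref{lem:compare} and~\ref{lem:weights} bound the left side of~\eqref{eq:dev} by $2(2k^2+2p)e^{-\tau^2/(2\sigma^2)}\le8p^2e^{-t^2/(128\sigma^2)}$.
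\end{proof}

\subsection{Sufficiency of C1}
\label{sec:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\gamma:=\varepsilon\lambda/60$ and $Q(\mathbf z):=\normtwo{\mathbf S\mathbf z}^2-\normtwo{\mathbf z}^2$. The function $G:=\widetilde F-Q(\mathbf b)$ is convex and is minimized at $\widetilde{\mathbf x}$. By polarization,
\[
G(\mathbf x)-F(\mathbf x)=Q(\mathbf A\mathbf x)-2\sum_{j=1}^dx_j\Big[Q\Big(\frac{\mathbf a_j+\mathbf b}2\Big)-Q\Big(\frac{\mathbf a_j-\mathbf b}2\Big)\Big].
\]
C1 gives $|Q|\le\gamma(2+\gamma)\le3\gamma$ on $T$, so each bracket is at most $6\gamma$ in absolute value. Since $\mathbf A\mathbf x\in\|\mathbf x\|_1T$, it also gives $|Q(\mathbf A\mathbf x)|\le\gamma\|\mathbf x\|_1(2\normtwo{\mathbf A\mathbf x}+\gamma\|\mathbf x\|_1)$. If $F(\mathbf x)\le4$, then $\normtwo{\mathbf A\mathbf x}\le3$ and $\gamma\|\mathbf x\|_1\le\varepsilon F(\mathbf x)/60\le1$, and therefore
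\[
|G(\mathbf x)-F(\mathbf x)|\le(7+12)\gamma\|\mathbf x\|_1\le\tfrac\varepsilon3F(\mathbf x).
\]
Let $\mathbf x$ lie on the segment from $\mathbf x^*$ to $\widetilde{\mathbf x}$, with $F(\mathbf x)\le4$. By convexity of $G$,
\[
(1-\tfrac\varepsilon3)F(\mathbf x)\le G(\mathbf x)\le G(\mathbf x^*)\le(1+\tfrac\varepsilon3)\OPT,
\]
so $F(\mathbf x)\le(1+\varepsilon)\OPT<2$. Thus $F$ takes no value in $[2,4]$ on the segment. As $F$ is continuous and $F(\mathbf x^*)\le1$, it stays below $2$ there, and the bound applies to $\mathbf x=\widetilde{\mathbf x}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Let $t_1:=\varepsilon\lambda/120$ and $t_2:=\lambda/16$. We use Proposition~\ref{prop:dev} with two choices of parameters:
\[
\text{(a)}\ \ (p,\sigma^2,t)=(d+1,\,4/m_1,\,t_1),\qquad\text{(b)}\ \ (p,\sigma^2,t)=(1,\,1/m_2,\,t_2).
\]
By~\eqref{eq:sizes}, the right side of~\eqref{eq:dev} equals $8(d+1)^2(\delta/(2d))^7\le\delta/4$ in case~(a), and is at most $8(\delta/2)^5\le\delta/4$ in case~(b). We also note that
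\begin{equation}
1-\lambda/3\le(1-t_2)^4\le(1+t_2)^4\le1+5t_2\le1+\lambda/3. \label{eq:t2}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} The rows of $\mathbf X:=\mathbf S\mathbf B$ are independent. The $m_\ell'$ rows from node $\ell$ have covariance $\mathbf B_\ell^\top\mathbf B_\ell/m_\ell'$, of norm $4\eta_\ell/m_\ell'\le4/m_1$. Hence $\Sig=\mathbf B^\top\mathbf B$ and $\rho(\mathbf y)=\normtwo{\mathbf B\mathbf y}$. Case~(a), with $K$ the unit $\ell_1$ ball of $\mathbb R^{d+1}$, shows that with probability at least $1-\delta/4$,
\begin{equation}
\big|\normtwo{\mathbf S\mathbf z}-\normtwo{\mathbf z}\big|\le t_1\qquad\text{for all }\mathbf z\in T. \label{eq:stage1a}
\end{equation}
This implies C1$(\varepsilon,\lambda)$ and the hypothesis of Theorem~\ref{thm:det}.

\emph{(ii)} If $\mathbf b\ne\mathbf 0$, the column $\mathbf X:=\mathbf S\mathbf b/\normtwo{\mathbf b}$ has independent entries, whose variances $\beta_\ell/m_\ell'\le1/m_2$ sum to $1$. Case~(b), with $K=[-1,1]$, shows that with probability at least $1-\delta/4$,
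\begin{equation}
(1-t_2)\normtwo{\mathbf b}\le\normtwo{\mathbf S\mathbf b}\le(1+t_2)\normtwo{\mathbf b}. \label{eq:stage1b}
\end{equation}
This is also true for $\mathbf b=\mathbf 0$. Squaring and using~\eqref{eq:t2} gives C2$(\lambda)$.

A union bound combines (i) and (ii). The bound on $m$ follows by summing $\lceil\mu_\ell\rceil\le m_1\eta_\ell+m_2\beta_\ell+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{sec:two}

\begin{proof}
With probability at least $1-\delta/2$, the matrix $\widehat{\mathbf S}$ satisfies~\eqref{eq:stage1a} and~\eqref{eq:stage1b}. Condition on such an $\widehat{\mathbf S}$. We claim that each of the following then holds with probability at least $1-\delta/4$:
\begin{equation}
\sup_{\mathbf z\in T}\big|\normtwo{\widetilde{\mathbf S}\widehat{\mathbf S}\mathbf z}-\normtwo{\widehat{\mathbf S}\mathbf z}\big|\le t_1,\qquad
\big|\normtwo{\widetilde{\mathbf S}\widehat{\mathbf S}\mathbf b}-\normtwo{\widehat{\mathbf S}\mathbf b}\big|\le t_2\normtwo{\widehat{\mathbf S}\mathbf b}. \label{eq:stage2}
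\end{equation}
The first is trivial if $\widehat{\mathbf S}\mathbf B=\mathbf 0$, and the second is trivial if $\widehat{\mathbf S}\mathbf b=\mathbf 0$.

For the first, let the columns of $\mathbf U\in\mathbb R^{m\times k}$ be an orthonormal basis of the range of $\widehat{\mathbf S}\mathbf B$, so that $k\le d+1$. By~\eqref{eq:stage1a}, the columns of $\widehat{\mathbf S}\mathbf B$ have norm at most $2$. They can thus be written as $2\mathbf U\mathbf v_j$ with $\normtwo{\mathbf v_j}\le1$, and then $\widehat{\mathbf S}T=2\mathbf UK$. The matrix $\mathbf X:=2\widetilde{\mathbf S}\mathbf U$ has independent rows of covariance $(4/\widetilde m)\mathbf I\preceq(4/m_1)\mathbf I$, and $\rho(\mathbf y)=\normtwo{2\mathbf U\mathbf y}$. Case~(a) gives the first bound. Case~(b), with $\mathbf X:=\widetilde{\mathbf S}\widehat{\mathbf S}\mathbf b/\normtwo{\widehat{\mathbf S}\mathbf b}$, gives the second, because $\widetilde m\ge m_1\ge m_2$.

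All four bounds therefore hold with probability at least $1-\delta$. The additive errors in~\eqref{eq:stage1a} and~\eqref{eq:stage2} sum to $2t_1=\varepsilon\lambda/60$, so $\mathbf S$ satisfies C1$(\varepsilon,\lambda)$ and Theorem~\ref{thm:det} applies. The multiplicative errors give $(1-t_2)^4\normtwo{\mathbf b}^2\le\normtwo{\mathbf S\mathbf b}^2\le(1+t_2)^4\normtwo{\mathbf b}^2$, and C2$(\lambda)$ follows from~\eqref{eq:t2}.
\end{proof}

\subsection{Rounding the Local Sketch Sizes}
\label{sec:round}

The term $L$ in the total size arises because every node sends at least one row. It disappears if a node may stay silent.

\begin{proposition}
\label{prop:round}
Let node $\ell$ draw $\lceil\mu_\ell\rceil$ sketch rows with i.i.d.\ $\mathcal N(0,1/\mu_\ell)$ entries, and keep each independently with probability $\mu_\ell/\lceil\mu_\ell\rceil$. The guarantees of Theorems~\ref{thm:main} and~\ref{thm:two} hold with this first stage, and its expected total size is $\sum_\ell\mu_\ell\le m_1\eta_\Sigma+m_2$.
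\end{proposition}

\begin{proof}
Regard discarded rows as zero. We check that Proposition~\ref{prop:dev} holds for rows $\xi_i\mathbf h_i$, where the $\xi_i$ are independent Bernoulli variables with means $\pi_i$, independent of the Gaussians, and now $\Sig:=\sum_i\pi_i\Sig_i$ and $\mathbf M:=\sum_i\xi_ig_i^2\Sig_i$. The proof of Lemma~\ref{lem:compare} uses only the continuity of $\rho$. That lemma therefore holds conditionally on the $\xi_i$, and hence unconditionally. By~\eqref{eq:mgf},
\[
\mathbb Ee^{z\xi_ig_i^2}\le1+\pi_i(z+2z^2)\le e^{\pi_i(z+2z^2)},\qquad|z|\le1/8,
\]
so the proof of Lemma~\ref{lem:weights} applies with $\mathbf Y_i:=(\theta\xi_ig_i^2-\pi_i\theta-\pi_i\theta^2)\Sig_i/(2\sigma^2)$.

In parts (i) and (ii) of the proof of Theorem~\ref{thm:main}, the covariances $\Sig_i$ become $\mathbf B_\ell^\top\mathbf B_\ell/\mu_\ell$ and $\beta_\ell/\mu_\ell$. They obey the same bounds as before, and $\Sig$ is unchanged because the $\pi_i$ of node $\ell$ sum to $\mu_\ell$. This gives~\eqref{eq:stage1a} and~\eqref{eq:stage1b}, which are all that the two theorems require of the first stage.
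\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The block-diagonal and two-stage guarantees of~\cite{sck} follow from one deviation inequality for independent Gaussian rows and a short convexity argument. The number of nodes does not enter the inequality, because a common bound on the row covariances allows a single auxiliary vector to serve all of them. The final sketch has $O(\log(2d/\delta)/(\varepsilon^2\lambda^2))$ rows, the order of the centralized sketch in every parameter. The comparison step relies on the rows being Gaussian, and we make no claim for other distributions.

\end{document}
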